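# Two Runs Suffice: Optimal Tradeoffs for Private Ensembling with Arbitrary Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $K$ $\epsilon$-differentially private mechanisms and a rule $g$ that turns their outputs into a yes/no decision, how much privacy does it cost to release a bit whose distribution is within $\alpha$ of that decision's? Earlier work treats particular rules, such as majority and threshold tests. We determine the cost for every rule on arbitrary finite alphabets, up to absolute constants. Group privacy is the only obstruction, and running each mechanism twice suffices to reach the optimum. If any aggregator, even one that reads the dataset and the code of the mechanisms, is $m\epsilon$-private with worst-case error $\alpha$, then a two-run aggregator is $(132m+56)\epsilon$-private with the same error. The second run is necessary: for an explicit rule, it lowers the cost from $\Theta(\min\{1,\epsilon\sqrt K\})$ to $O(\epsilon)$. For rules that map $K$ bits to many labels, we show that two runs lose a factor $\Theta(\log K)$ in the worst case against exact knowledge of the output distributions. The main proof reads the dual of a linear program as a Markov chain and compares a forward martingale with a backward one.

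## 1 Introduction

Differentially private (DP) systems are usually assembled from private parts, and often only one decision leaves the system. In private prediction, an ensemble votes and one label is published (Papernot et al., 2017; Dwork & Feldman, 2018). In private testing, many private experiments lead to one verdict. Composition theorems charge for every intermediate output, including those that nobody sees.

Jiang, Zhang & Joshi (2024) asked for the best privacy-utility tradeoff when the decision is the majority of $K$ private bits. Their DaRRM framework describes aggregators that observe one output of each mechanism. They prove a factor-2 privacy gain for identically distributed votes and optimize numerically in general. We study their question for every rule.

**Problem 1.1 (Private Ensembling with an Arbitrary Rule).** *Let $\mathcal Y_1,\dots,\mathcal Y_K$ be finite sets, and let $g$ be a function on their product. Mechanisms $M_1,\dots,M_K$ are $\epsilon$-DP and produce independent outputs $S_i\sim M_i(\mathcal D)$ in $\mathcal Y_i$. For which privacy allowances $m$ and failure probabilities $\delta$ is there an $(m\epsilon,\delta)$-DP algorithm whose output is always within total variation distance $\alpha$ of $g(S_1,\dots,S_K)$?*

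The answer depends strongly on $g$. For instance, selecting a good candidate can be done at a cost independent of the number of candidates (Liu & Talwar, 2019). It may also depend on what the aggregator sees: one output of each mechanism, several outputs, or the exact output distributions. Further outputs give information that helps to calibrate noise, but each one is also another access to the data. Which property of $g$ determines the cost, and how much access is needed to attain it?

### 1.1 Our Contributions

**The Optimal Tradeoff for Every Decision Rule.** We define the *slope* $s$ of a binary rule, the lower bound that group privacy gives on pairs of inputs. Every aggregator needs $m\ge s/4$, and an aggregator that runs each mechanism twice achieves $m=33s+56$ (Theorem 4.2). The constants do not depend on $K$, the alphabets, $\epsilon$ or $\alpha$, and no accuracy is lost. The theorem covers $\delta>0$. With an additive $O(\ln(1/\alpha))$ term, it also covers rules that leave some inputs undecided, such as votes with a required margin.

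**One Run Is Not Enough.** We give a rule for which two runs achieve $m=O(1)$, while every one-run aggregator needs $m=\Omega(\sqrt K)$ for small $\epsilon$ (Theorem 6.1). At constant error this is the largest possible gap. Optimizing over all ways to post-process the $K$ votes can therefore miss the true optimum by a polynomial factor.

**The Price of Many Labels.** For rules with arbitrary finite range, two runs simulate any aggregator that knows the output distributions, with a logarithmic loss in privacy. This loss is necessary (Theorem 6.2).

## 2 Background

### 2.1 Related Work

**Composition and Private Majority.** Kairouz et al. (2015) give the optimal composition theorem when all outputs are released. Jiang et al. (2024) is the closest work to ours, and we take from it the problem, the total variation error and the use of a linear program to design the aggregator. They minimize error averaged over a prior, for majority and one run. We bound worst-case error, for every rule and against all aggregators.

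**Private Selection and Testing.** Liu & Talwar (2019), Papernot & Steinke (2022) and Cohen et al. (2023) select among private candidates at constant overhead using random repetition. Talwar (2024) proves tradeoffs between overhead and the number of runs. Chaturvedi et al. (2026) give near-optimal threshold tests for a stream of private mechanisms. These works obtain efficient algorithms and sharp constants for specific tasks, with lower bounds from group privacy. We know of no earlier converse to group privacy for black-box aggregation by an arbitrary rule.

**Extension and Black-Box Privacy.** With full access to the input, private algorithms can be built by Lipschitz extension (McShane, 1934; Borgs et al., 2018). Our difficulty is that a two-run aggregator's output probability must be a polynomial of degree two in each mechanism's distribution, and extension does not preserve this form. Privatizing a non-private black-box statistic (Steinke & Steinke, 2025) is a different problem, in which the function is evaluated on subsets of the data.

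**Stability and Adaptivity.** Bagging gives all bounded algorithms a common leave-one-out stability guarantee (Soloff et al., 2024; Barber & Samworth, 2026). We need a guarantee matched to the individual rule. Blanc & Valiant (2025) show that adaptive and oblivious corruptions of a sample are equivalent after a polynomial increase in sample size. Our proof makes a related comparison for bounded-rate perturbations, with only twice as many samples.

**Techniques.** Pairing forward and backward martingales goes back to Lyons & Zheng (1988), and Naor et al. (2006) used it for Markov type and Lipschitz extension. Martingales of product distributions appear in Chattopadhyay et al. (2019). Section 6 uses the Bayesian bootstrap (Rubin, 1981) and moment matching (see Raskhodnikova et al., 2009).

### 2.2 Preliminaries

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all events $E$ and adjacent datasets $\mathcal D,\mathcal D'$. Fix $\epsilon>0$. An *ensemble* is a tuple of $(\epsilon,0)$-DP mechanisms on a common dataset space. Its *profile* on $\mathcal D$ is the tuple $P=(P_1,\dots,P_K)$ of output distributions. Profiles on adjacent datasets are within distance $\epsilon$ in
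$$d(P,Q)=\max_{i,\,y\in\mathcal Y_i}\left|\ln\frac{P_i(y)}{Q_i(y)}\right|,\qquad\text{where }0/0=1.$$

**Definition 2.1 (Aggregators).** An *aggregator* assigns to each ensemble an arbitrary randomized algorithm $\mathcal A$ on datasets. An *$r$-run aggregator* runs each $M_i(\mathcal D)$ independently $r$ times and applies a fixed randomized function to the results. An aggregator is *$(m,\theta)$-private* if, for every ensemble, every event $E$ and all adjacent datasets,
$$\Pr[\mathcal A(\mathcal D)\in E]+\theta\le e^{m\epsilon}\big(\Pr[\mathcal A(\mathcal D')\in E]+\theta\big).$$
This is exactly $(m\epsilon,\delta)$-DP with $\delta=\theta(e^{m\epsilon}-1)$. Pure privacy is $\theta=0$.

**Definition 2.2 (Rules and Error).** A *rule* is a map $g:\prod_i\mathcal Y_i\to\{0,1,*\}$, where $*$ permits either answer. It is *total* if it never equals $*$. Put
$$G^-(P)=\Pr_{S\sim P}[g(S)=1],\qquad G^+(P)=\Pr_{S\sim P}[g(S)\ne0],$$
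and write $G$ for both when $g$ is total. An aggregator has *error $\alpha$* if, for every ensemble and every dataset with profile $P$,
$$G^-(P)-\alpha\le\Pr[\mathcal A(\mathcal D)=1]\le G^+(P)+\alpha.$$

**Lemma 2.3 (Group Privacy).** *Let $d=d(P,Q)<\infty$, and define $P_i^t\propto P_i^{1-t}Q_i^t$ for $t\in[0,1]$.*

1. *On the support of $P_i$ we have $|\partial_t\ln P_i^t(y)|\le2d$.*
2. *Some ensemble has profiles $P$ and $Q$ on datasets $\mathcal D,\mathcal D'$ that are at most $2d/\epsilon+1$ adjacency steps apart. Hence every $(m,\theta)$-private aggregator satisfies*
$$\Pr[\mathcal A(\mathcal D)\in E]+\theta\le e^{m(2d+\epsilon)}\big(\Pr[\mathcal A(\mathcal D')\in E]+\theta\big).$$

**Notation.** We write $\mathbf e_y$ for the point mass at $y$. A function of a profile is *multilinear* if it is affine in each $P_i$, as $G^-$ and $G^+$ are. All proofs are in the appendices.

## 3 Private Aggregation Algorithms

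A *box* is a tuple $X=(X_1,\dots,X_K)$ of sets $X_i\subseteq\mathcal Y_i$ of size one or two. A *facet* $Y\prec X$ is obtained by deleting one symbol from one two-element $X_i$. When a function of profiles is evaluated at a box, we mean its value at the profile that is uniform on each $X_i$. Our algorithm is parameterized by a *response function* $f$ from boxes to $[0,1]$.

> **Algorithm 1: $\mathsf{TwoRun}_f$**
>
> 1. For each $i\in[K]$, draw independent $S_i,S_i'\sim M_i(\mathcal D)$.
> 2. Form the box $X$ with $X_i=\{S_i,S_i'\}$.
> 3. Output 1 with probability $f(X)$, and 0 otherwise.

Let $F(P)=\mathbb E f(X)$ be the probability of output 1. Privacy is controlled by the total effect of discarding one run,
$$\operatorname{sens}f(X)=\sum_{Y\prec X}|f(X)-f(Y)|.$$

**Lemma 3.1 (Privacy Condition).** *Suppose $\operatorname{sens}f\le\Lambda\min\{f,1-f\}$ on all boxes. Then $F$ and $1-F$ change by a factor of at most $e^{2\Lambda d(P,Q)}$ between profiles $P$ and $Q$.*

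Utility can also be checked on boxes. A *band* is a pair $0\le L\le U\le1$ of functions of profiles such that $L$ is a continuous convex function of $G^-$ and $U$ is a continuous concave function of $G^+$.

**Lemma 3.2 (Utility Condition).** *If $(L,U)$ is a band and $L\le f\le U$ on all boxes, then $L\le F\le U$ on all profiles.*

## 4 Provably Optimal Privacy

Let $\ell_\theta(x)=\ln\frac{x+\theta}{1-x+\theta}$. Accuracy forces $\ell_\theta$ of the output probability to change between certain profiles, and group privacy limits how fast it can change.

**Definition 4.1 (Slope).** For $\alpha\in(0,\frac12)$ and $\theta\ge0$, the slope of $g$ is
$$s=\sup_{P,Q}\frac{\ell_\theta\big(G^-(P)-\alpha\big)-\ell_\theta\big(G^+(Q)+\alpha\big)}{d(P,Q)+\epsilon}.$$
The supremum is over pairs with $d(P,Q)<\infty$ and $G^-(P)-\alpha>G^+(Q)+\alpha$. If there are none, $s=0$.

**Theorem 4.2 (Two Runs Suffice).** *Let $g$ be any rule, and let $\epsilon>0$, $\alpha\in(0,\frac12)$ and $\theta\ge0$.*

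1. *Every $(m,\theta)$-private aggregator with error $\alpha$ has $m\ge s/4$.*
2. *For some $f$, $\mathsf{TwoRun}_f$ has error $\alpha$ and is $(m,\theta)$-private with*
$$m=\begin{cases}33s+56&\text{if $g$ is total},\\ 33s+48\ln(1/\alpha)&\text{in general}.\end{cases}$$

**Interpretation.** Suppose some $(m\epsilon,\delta)$-DP aggregator has error $\alpha$ for a total rule. Then two runs achieve the same error with
$$m'=132m+56,\qquad \delta'=\delta\,\frac{e^{m'\epsilon}-1}{e^{m\epsilon}-1}.$$
For $m\ge1$, this is the guarantee that the original aggregator gives to groups of constant size. Further runs, exact probabilities and direct access to the data are together worth only a constant factor.

One consequence is that a weak guarantee at a single privacy level gives pure privacy at every level.

**Corollary 4.3 (From Coarse Stability to Pure Privacy).** *Let $g$ be total, and suppose $|G(P)-G(Q)|\le2\alpha$ whenever $d(P,Q)\le r$. Then for every $\epsilon$, some two-run aggregator has error $\alpha$ and is $(264/r+56)\epsilon$-DP.*

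Rules with undecided inputs give tests for arbitrary properties of a profile.

**Corollary 4.4 (Testing Any Property).** *Let $\mathcal P_0,\mathcal P_1$ be sets of profiles whose probabilities are all at least $\zeta>0$, with $d(\mathcal P_0,\mathcal P_1)=\gamma\in(0,1]$. For $\alpha\le1/8$, there is a test that:*

- *is $O(\epsilon\gamma^{-1}\ln(1/\alpha))$-DP for every ensemble;*
- *runs each mechanism $O\big(\zeta^{-1}\gamma^{-2}\ln\frac{K}{\zeta\alpha}\big)$ times;*
- *outputs $j$ with probability at least $1-2\alpha$ on $\mathcal P_j$.*

*For $\epsilon\le\gamma$, its privacy cost is optimal up to a constant factor.*

**Approximately Private Mechanisms.** Suppose the $M_i$ are only $(\epsilon,\Delta)$-DP. By Kairouz et al. (2015), adjacent profiles then satisfy $P_i\ge(1-\Delta)P_i'$ and $Q_i\ge(1-\Delta)Q_i'$ for some profiles with $d(P',Q')\le\epsilon$. Our two-run guarantees therefore hold with $2K\Delta$ added to $\delta$. We do not claim that this term is optimal.

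## 5 Optimizing the Response Function $f$ in $\mathsf{TwoRun}$

Lemmas 3.1 and 3.2 reduce the design of $f$ to a finite linear program. For every box $X$ we require
$$L(X)\le f(X)\le U(X),\qquad \operatorname{sens}f(X)\le\Lambda\min\{f(X),1-f(X)\}.\tag{1}$$
Our main technical result is that a condition on pairs of profiles makes this program feasible.

**Theorem 5.1 (Dimension-Free Feasibility).** *Let $(L,U)$ be a band and $\lambda\ge0$. Suppose that whenever $d(P,Q)<\infty$,*
$$L(P)\le e^{\lambda d(P,Q)}U(Q),\qquad 1-U(Q)\le e^{\lambda d(P,Q)}\big(1-L(P)\big).\tag{2}$$
*Then (1) is feasible in each of the following cases:*

- *(a) $U-L\le\kappa\min\{L,1-U\}$ for some $\kappa\ge0$, and $\Lambda=16\lambda+12\kappa$.*
- *(b) $U\ge\alpha$ and $L\le1-\alpha$ for some $\alpha\in(0,\frac12)$, and $\Lambda=\max\{16\lambda,24\ln(1/\alpha)\}$.*

**Intuition.** If (1) is infeasible, its dual describes a random walk on boxes that moves quickly from large values of $L$ to small values of $U$. The walk deletes symbols at bounded rates, but chooses those rates adaptively. Its endpoints usually have different supports, so (2) says nothing about them.

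We follow the walk forward, ignore insertions, and reweight the surviving symbols to compensate for their risk of deletion. This is a martingale of profiles, so it preserves every multilinear function in expectation. We do the same backward from the other endpoint. Provided that no coordinate collapses to two different symbols along the way, the two resulting profiles have the same support and nearly the same weights. Condition (2) then applies and contradicts the dual solution. An auxiliary delay in each coordinate secures the proviso.

**Size of the Program.** In general (1) has exponential size. For a symmetric rule on bits, averaging over permutations lets $f$ depend only on the numbers of coordinates equal to $\{0\}$, $\{1\}$ and $\{0,1\}$. The program then has $O(K^2)$ variables and constraints.

## 6 Limits of One Run and of Two Runs

Flipping $g(S)$ with probability $\alpha$ is a one-run aggregator with error $\alpha$ for any total rule. Adjacent output distributions have KL divergence at most $\epsilon^2/2$ (Bun & Steinke, 2016). By Pinsker's inequality, this aggregator is therefore $\min\{\ln(1/\alpha),\epsilon\sqrt K/(2\alpha)\}$-DP. One run can be stuck at this generic bound even when two runs cost $O(\epsilon)$.

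**Theorem 6.1 (One Run Is Not Enough).** *Fix $\alpha\in(0,\frac13]$. There are $c,C>0$ and, for all large $K$, an explicit total rule on $\{0,1\}^K$ such that, for every $\epsilon$:*

1. *Some two-run aggregator has error $\alpha$ and is $C\epsilon$-DP.*
2. *Every $(m\epsilon,\delta)$-DP one-run aggregator with error $1/3$ has $m\epsilon+\delta\ge c\min\{1,\epsilon\sqrt K\}$.*

Next, let $g$ be a possibly randomized map into any finite set of labels, with error measured in total variation. A *profile aggregator* is given the exact profile $P$ and samples from a distribution $\Phi(P)$ that is measurable in $P$.

**Theorem 6.2 (Many Labels).**

1. *Let $q=\max_i|\mathcal Y_i|$ and $\eta\in(0,\frac12]$. If a profile aggregator is $(m,\theta)$-private with error $\alpha$, then some two-run aggregator is $(O(m\ln(Kq/\eta)),\theta)$-private with error $\alpha+\eta$.*
2. *Fix $\alpha\in(0,\frac13]$. For infinitely many $K$ there is a randomized map on $\{0,1\}^K$ with the following properties for all $\epsilon\le1$. A profile aggregator has error $\alpha$ and is $O_\alpha(\epsilon)$-DP. Every $m\epsilon$-DP two-run aggregator with error $1/3$ has $m=\Omega(\ln K)$.*

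The same construction shows that the logarithmic term in Theorem 4.2 is needed when the rule is not total.

**Lemma 6.3.** *Fix $\alpha\in(0,\frac14)$, $\epsilon\le1$ and $\theta=0$. There are rules of arbitrarily small slope for which every two-run aggregator with error $\alpha$ has $m\ge\frac1{20}\ln\frac1{4\alpha}$.*

## 7 Conclusion

Up to absolute constants, the privacy cost of a total decision rule is its slope, and two runs of each mechanism attain it. One run can lose a factor $\sqrt K$, and with many labels two runs can lose a factor $\log K$. These results concern worst-case error and mechanisms fixed in advance, and we have not optimized the constants. It remains open which classes of rules admit efficiently computable response functions, and how many runs are needed to match the best error averaged over a given prior.

## A Details of Sections 2 and 3

### A.1 Proof of Lemma 2.3

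The score $u_i^t(y)=\partial_t\ln P_i^t(y)$ equals $\ln(Q_i(y)/P_i(y))$ minus its mean under $P_i^t$. It therefore has mean zero and absolute value at most $2d$.

Let $k=\lfloor2d/\epsilon\rfloor+1$. Give a dataset in $\{0,1\}^k$ with $j$ ones the profile $P^{j/k}$. This defines an ensemble, because $2d/k\le\epsilon$. Apply Definition 2.1 along a path from $0^k$ to $1^k$. ∎

### A.2 Proof of Lemma 3.1

Along the path $P^t$,
$$\partial_tF(P^t)=\sum_i\mathbb E\big[f(X)\big(u_i^t(S_i)+u_i^t(S_i')\big)\big].$$
Let $X^{(i)}$ be $X$ with $X_i$ replaced by $\{S_i'\}$. This box is independent of $S_i$, so
$$\mathbb E[f(X)u_i^t(S_i)]=\mathbb E\big[(f(X)-f(X^{(i)}))\,u_i^t(S_i)\big].$$
Treat $S_i'$ in the same way. If $S_i=S_i'$, both differences vanish. Otherwise they compare $X$ with its two facets in coordinate $i$. Hence
$$|\partial_tF|\le2d\,\mathbb E\operatorname{sens}f(X)\le2d\Lambda\min\{F,1-F\}.$$
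Grönwall's inequality completes the proof. ∎

### A.3 Proof of Lemma 3.2

The uniform distributions on the sets $X_i$ are independent and have means $P_i$. By multilinearity, $\mathbb EG^\pm(X)=G^\pm(P)$. Jensen's inequality gives
$$L(P)\le\mathbb EL(X)\le F(P)\le\mathbb EU(X)\le U(P).\qquad∎$$

## B Details of Section 4: Provably Optimal Privacy

### B.1 Proof of Theorem 4.2

**Part I: The lower bound.** Take a pair $P,Q$ from Definition 4.1. Apply Lemma 2.3 to output 1, and in the opposite direction to output 0. Since $\ell_\theta$ is increasing, the numerator in Definition 4.1 is at most $2m(2d+\epsilon)\le4m(d+\epsilon)$.

**Part II: Reduction to pure privacy.** Let $h(x)=(x+\theta)/(1+2\theta)$, so that $\ell_0\circ h=\ell_\theta$. Define
$$L_1=h\big(\max\{G^--\alpha,\alpha\}\big),\qquad U=h\big(\min\{G^++\alpha,1-\alpha\}\big).$$
This is a band, and $\alpha\le L_1\le U\le1-\alpha$.

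It suffices to find $f_1$ with $L_1\le f_1\le U$ on boxes such that $F_1=\mathbb Ef_1(X)$ and $1-F_1$ change by a factor of at most $e^{m\epsilon}$ over distance $\epsilon$. Then $\mathsf{TwoRun}$ with response function $h^{-1}\circ f_1$ is $(m,\theta)$-private, and it has error $\alpha$ by Lemma 3.2.

Put $\beta=s\epsilon$. If $L_1(P)>U(Q)$, neither truncation is active and the pair occurs in Definition 4.1. So for all pairs at finite distance,
$$\ell_0(L_1(P))-\ell_0(U(Q))\le s\,d(P,Q)+\beta.\tag{3}$$
If $g$ is total, then $U-L_1\le2\alpha$, and so
$$U\le3L_1,\qquad1-L_1\le3(1-U).\tag{4}$$
We will use the following fact: for $b\ge0$, the bound $\ell_0(x)-\ell_0(y)\le b$ implies both $x\le e^by$ and $1-y\le e^b(1-x)$.

**Part III: Removing the additive term in (3).** Let
$$L=\frac{L_1}{e^\beta-(e^\beta-1)L_1},\qquad\text{so that}\qquad\ell_0(L)=\ell_0(L_1)-\beta.$$
This is an increasing convex function of $L_1$. Thus $(L,U)$ is a band, and by (3) it satisfies (2) with $\lambda=s$. Moreover,
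$$L\le L_1\le e^\beta L,\qquad1-L\le e^\beta(1-L_1).\tag{5}$$

Suppose $f$ solves (1), and set $f_1=\max\{f,L_1\}$. Then $L_1\le f_1\le U$, and (5) gives
$$f\le f_1\le e^\beta f,\qquad e^{-\beta}(1-f)\le1-f_1\le1-f.$$
Take expectations and apply Lemma 3.1. Over distance $\epsilon$, both $F_1$ and $1-F_1$ change by a factor of at most $e^{2\Lambda\epsilon+\beta}$. So $m=2\Lambda+s$ suffices.

**Part IV: Choosing $\Lambda$.** For any rule, Theorem 5.1(b) gives $m\le33s+48\ln(1/\alpha)$.

For a total rule with $\beta\le0.1$, inequalities (4) and (5) let us apply Theorem 5.1(a) with $\kappa=3e^\beta-1<2.32$. This gives $m\le33s+56$.

For a total rule with $\beta>0.1$, take $f_1=L_1$ instead. When $d(P,Q)\le\epsilon$, Lemma 3.2, (3) and (4) give
$$F_1(P)\le3L_1(P)\le3e^{2\beta}U(Q)\le9e^{2\beta}F_1(Q)\le e^{24\beta}F_1(Q).$$
The argument for $1-F_1$ is symmetric. Hence $m=24s$ suffices. ∎

### B.2 Proof of Corollary 4.3

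Take $\theta=0$ and a pair from Definition 4.1, at distance $d$. Divide the path $P^t$ into $k=\lceil2d/r\rceil$ equal steps. Then $G(P)-G(Q)\le2\alpha k$. Both ratios
$$\frac{G(P)-\alpha}{G(Q)+\alpha}\qquad\text{and}\qquad\frac{1-G(Q)-\alpha}{1-G(P)+\alpha}$$
are therefore at most $2k-1\le e^{2(k-1)}\le e^{4d/r}$. So $s\le8/r$, and Theorem 4.2 applies. ∎

### B.3 Proof of Corollary 4.4

Make $n$ copies of each mechanism, and let $\hat P$ be the empirical profile of their outputs. Define $g=j$ if $d(\hat P,\mathcal P_j)\le\gamma/8$, and $g=*$ if this holds for neither $j$. For an arbitrary profile $P$ on these $nK$ coordinates, put $\bar P=\mathbb E\hat P$.

Call an entry of $\hat P$ *deviant* if it differs from its mean by a factor of at least $e^{\gamma/8}$, and the larger of the two is at least $\zeta/2$. By the Chernoff bounds, each entry is deviant with probability at most $2e^{-\Omega(n\zeta\gamma^2)}$. There are at most $K/\zeta$ entries. So for $n$ of the stated order, none is deviant with probability at least $1-\alpha$. Consequently:

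- If $\bar P\in\mathcal P_j$, then $\Pr[g=j]\ge1-\alpha$.
- If $d(\bar P,\mathcal P_j)>\gamma/4$, then $\Pr[g=j]\le\alpha$.

Every pair in Definition 4.1 thus has $d(P,Q)\ge d(\bar P,\bar Q)\ge\gamma/2$, so $s\le4\ln(1/\alpha)/\gamma$. Apply Theorem 4.2. For optimality, Lemma 2.3 gives $m(2\gamma+\epsilon)\ge\ln\frac{1-2\alpha}{2\alpha}$. ∎

## C Details of Section 5: Proof of Theorem 5.1

**Roadmap.** Suppose (1) is infeasible. Part I extracts a flow, and Part II turns it into a stationary Markov chain. Part III constructs the two martingales, Part IV compares their endpoints, and Part V reaches a contradiction. For functions on boxes, write $\langle u,v\rangle=\sum_Xu(X)v(X)$ and $|u|=\sum_Xu(X)$.

### Part I: The dual flow

The second constraint in (1) says that finitely many affine functions of $f$ are nonpositive. These are
$$\sum_{Y\prec X}\sigma_Y\big(f(X)-f(Y)\big)-\Lambda f(X)\qquad\text{and}\qquad\sum_{Y\prec X}\sigma_Y\big(f(X)-f(Y)\big)-\Lambda\big(1-f(X)\big),$$
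over all boxes $X$ and signs $\sigma_Y=\pm1$. By the minimax theorem, some convex combination of them is strictly positive on the compact convex set $\{f:L\le f\le U\}$.

Let $w_0(X)$ and $w_1(X)$ be the total weights of the two kinds at $X$, and put $w=w_0+w_1$. For $Y\prec X$, let $\phi(X,Y)$ be the weight at $X$ with $\sigma_Y=1$, and $\phi(Y,X)$ the weight at $X$ with $\sigma_Y=-1$. Set $\phi=0$ on all other pairs. Increase $w_0$ slightly, keeping the combination strictly positive, so that $w>0$ everywhere. Then
$$\phi(X,Y)+\phi(Y,X)\le w(X)\qquad\text{for }Y\prec X.\tag{6}$$

Let $\operatorname{div}\phi(X)=\sum_Y(\phi(X,Y)-\phi(Y,X))$. Define $\mu,\nu\ge0$ with disjoint supports by
$$\operatorname{div}\phi=(\mu+\Lambda w_0)-(\nu+\Lambda w_1).\tag{7}$$
The combination equals $\langle\mu-\nu,f\rangle-\Lambda|w_1|$. Taking $f=L$ on the support of $\mu$ and $f=U$ elsewhere gives
$$\langle\mu,L\rangle-\langle\nu,U\rangle-\Lambda|w_1|>0.\tag{8}$$

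### Part II: A stationary chain with delays

Fix a large integer $N$. Give each two-element coordinate of a box a *position* in $\{0,\dots,N+1\}$. Using a fixed ordering of the alphabet, attach the end positions $0$ and $N+1$ to the coordinate's two symbols. Let $\pi$ give mass $1/3$ to each end and $1/(3N)$ to each inner position.

A *state* is a pair $(X,k)$ of a box and a vector of positions. It has weight $w(X)\pi(k)$, where $\pi(k)=\prod_i\pi(k_i)$. Add one outside state $\dagger$ of weight 1. Define a flow on states as follows.

- For each $Y\prec X$, differing in coordinate $i$, and each $k$, route $\phi(X,Y)\pi(k)$ units from $(X,k)$ to $(Y,k_{-i})$. The route moves $k_i$ one step at a time to the end attached to the retained symbol, and then *collapses* the coordinate.
- Send $\phi(Y,X)\pi(k)$ units along the same route in reverse.
- Send $(\mu+\Lambda w_0)(X)\pi(k)$ units from $\dagger$ to $(X,k)$, and $(\nu+\Lambda w_1)(X)\pi(k)$ units from $(X,k)$ to $\dagger$. We call these transitions *entries* and *exits*.

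The routes have net outflow $\pi(k)\operatorname{div}\phi(X)$ at $(X,k)$. By (7), the whole flow is a circulation. Consider the continuous-time chain whose rate on each edge is the flow divided by the weight of the starting state. The weights are invariant for this chain. Its time reversal is the chain of the reversed flow.

Fix a facet $Y\prec X$ in coordinate $i$. By (6), its routes carry at most $w(X)\pi(k_{-i})$ units out of $(X,k)$, which contributes a rate of at most $1/\pi(k_i)$. Since (6) is symmetric, the following bounds hold **in both directions of time**:

- **(R1)** Each two-element coordinate collapses at total rate at most 3.
- **(R2)** Each coordinate at an inner position moves at total rate at most $6N$.

In case (a), set $\rho=16\lambda$ and $T=1/12$. In case (b), set $\rho=\Lambda$ and let $T>0$ be arbitrary. In both cases $16\lambda\le\rho\le\Lambda$.

Independently *mark* each entry at a box $X$ with probability $\rho w_0/(\mu+\Lambda w_0)$, and each exit with probability $\rho w_1/(\nu+\Lambda w_1)$, both evaluated at $X$. Marked exits occur at rate $\rho w_1/w$ in forward time. Marked entries occur at rate $\rho w_0/w$ in reversed time.

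Run the stationary chain on $[0,T]$. A *segment* is a maximal subinterval spent away from $\dagger$. For a segment, define:

- its length $\tau$, and its first and last boxes $X^{\rm first}$ and $X^{\rm last}$;
- the integrals $\tau_j$ of $w_j/w$ along it, so that $\tau_0+\tau_1=\tau$;
- $I=0$ if it begins with a marked entry, and $I=1$ otherwise;
- $I'=0$ if it ends with a marked exit, and $I'=1$ otherwise.

Let $\mathbb S[\cdot]$ be the expected sum over segments, multiplied by the total weight of all states. A segment begins at time 0 or at an entry, and ends at time $T$ or at an exit. Stationarity therefore gives
$$\begin{aligned}
\mathbb S[I\,L(X^{\rm first})]&=\big\langle w+T(\mu+(\Lambda-\rho)w_0),\,L\big\rangle,\\
\mathbb S[I'\,U(X^{\rm last})]&=\big\langle w+T(\nu+(\Lambda-\rho)w_1),\,U\big\rangle,\\
\mathbb S[1-I']&=T\rho|w_1|.
\end{aligned}\tag{9}$$
Also $\mathbb S[1]=|w|+T|\mu+\Lambda w_0|$, which does not depend on $N$.

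### Part III: Forward and backward martingales

Condition on the history up to the start of a segment, which is a stopping time, and measure time from there. We define a profile $V(t)$ up to time $\min\{\tau,1/12\}$, and keep it constant afterwards.

Initially $V_i$ is uniform on $X_i^{\rm first}$. If this set is a singleton, $V_i$ never changes. Otherwise, let $r_{i,y}(t)$ be the current rate at which coordinate $i$ collapses to $\{y\}$. Until its first collapse, let
$$\dot V_i=\sum_{y\in X_i^{\rm first}}r_{i,y}(t)\,(V_i-\mathbf e_y).$$
If the first collapse is to $\{y\}$, set $V_i=\mathbf e_y$ from then on. The drift cancels the expected jump, so $V_i$ is a martingale. Its entries sum to 1.

Before the collapse, let $x$ be the difference of the two entries. By (R1), $|\dot x|\le3(1+|x|)$, so $|x|\le e^{3t}-1$. Both entries therefore lie in
$$\left[\frac{2-e^{3t}}2,\ \frac{e^{3t}}2\right].\tag{10}$$
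Since $e^{1/4}<2$, $V(t)$ is indeed a profile. Write $V$ for its final value.

Next consider the process
$$\exp\Big(\rho\int_0^t\frac{w_1}{w}\Big)\cdot\mathbf 1\{\text{no marked exit by time }t\},$$
stopped at $\tau$. It is a martingale of mean 1, with final value $Z=I'e^{\rho\tau_1}$.

Each transition of the chain makes at most one of the processes $V_1,\dots,V_K$ and this last process jump. A product of bounded finite-variation martingales without common jumps is a martingale. By multilinearity,
$$\mathbb E[Z\,G^-(V)]=G^-(X^{\rm first}).$$
Jensen's inequality under the probability measure with density $Z$ now gives $\mathbb E[Z(1-L(V))]\le1-L(X^{\rm first})$. Multiply by $I$, which is known at the start, and sum over segments:
$$\mathbb S\big[II'e^{\rho\tau_1}(1-L(V))\big]\le\mathbb S\big[I(1-L(X^{\rm first}))\big].\tag{11}$$

Apply the same construction to the reversed chain, starting from $X^{\rm last}$, and call the resulting profile $V'$. Using $G^+$ and concavity, we obtain
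$$\mathbb S\big[II'e^{\rho\tau_0}U(V')\big]\le\mathbb S\big[I'U(X^{\rm last})\big].\tag{12}$$

### Part IV: The two profiles are close

Call a segment *bad* if $\tau\le1/12$ and some coordinate takes two different singleton values during it. That coordinate must travel from one end position to the other, so it makes at least $N$ moves from inner positions. By (R2), the number of such moves within time $1/12$ is dominated by a Poisson variable of mean $N/2$. Chebyshev's inequality gives
$$\mathbb S[\mathbf 1\{\text{bad}\}]\le\frac{2K}{N}\,\mathbb S[1].\tag{13}$$

We claim that every other segment satisfies
$$e^{\rho\tau_1}\big(1-L(V)\big)+e^{\rho\tau_0}U(V')\ge1.\tag{14}$$

First suppose $\tau\le1/12$. If coordinate $i$ is ever a singleton, then $V_i$ is the point mass at its first singleton value and $V_i'$ is the point mass at its last. These agree, because the segment is not bad. Otherwise $X_i$ is the same pair throughout, and the entries of both $V_i$ and $V_i'$ satisfy (10) with $t=\tau$. Hence
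$$d(V,V')\le\ln\frac{e^{3\tau}}{2-e^{3\tau}}\le8\tau.$$
For the last step, the middle expression is convex in $\tau$, vanishes at 0, and is below $2/3$ at $1/12$.

It follows that $\rho\max\{\tau_0,\tau_1\}\ge8\lambda\tau\ge\lambda d(V,V')$. If $\tau_0$ is the larger, (2) gives $e^{\rho\tau_0}U(V')\ge L(V)$. Otherwise it gives $e^{\rho\tau_1}(1-L(V))\ge1-U(V')$. Either inequality implies (14).

Segments with $\tau>1/12$ occur only in case (b). There $1-L(V)\ge\alpha$ and $U(V')\ge\alpha$, and one of the two exponentials is at least $e^{\rho/24}\ge1/\alpha$. So (14) holds again.

### Part V: The contradiction

Multiply (14) by $II'$, sum over segments that are not bad, and apply (11), (12) and (13). As $N\to\infty$,
$$\mathbb S[II']\le\mathbb S\big[I(1-L(X^{\rm first}))\big]+\mathbb S\big[I'U(X^{\rm last})\big]+o(1).$$
Since $I-II'\le1-I'$, this implies
$$\mathbb S[I\,L(X^{\rm first})]\le\mathbb S[I'U(X^{\rm last})]+\mathbb S[1-I']+o(1).$$
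Substitute (9), let $N\to\infty$, and divide by $T$:
$$\langle\mu,L\rangle-\langle\nu,U\rangle-\Lambda|w_1|\le\frac{\langle w,U-L\rangle}{T}-(\Lambda-\rho)\big(\langle w_0,L\rangle+\langle w_1,1-U\rangle\big).$$

In case (a), $\Lambda-\rho=\kappa/T$, so the right side is nonpositive. In case (b), it tends to 0 as $T\to\infty$. Both contradict (8). ∎

## D Details of Section 6: Limits of One Run and of Two Runs

### D.1 Proof of Theorem 6.1

Fix an odd integer $J\ge1/\alpha$, and let $n$ be the largest odd integer with $Jn\le K$. Use $J$ blocks $x^1,\dots,x^J\in\{0,1\}^n$, and ignore the remaining bits. Let
$$z_j(x)=\operatorname{Maj}(x^j)\oplus\operatorname{Parity}(x^1,\dots,x^{j-1}).$$
Let $j(x)\in[J]$ be congruent modulo $J$ to the total number of ones in the blocks. The rule is $g(x)=z_{j(x)}(x)$.

**Part I: Two runs.** Write $p_i=P_i(1)$, and let $v_j(P)$ be the sum of $p_i(1-p_i)$ over block $j$. For every $2J$-th root of unity $\omega\ne1$,
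$$\big|\mathbb E\,\omega^{|x^j|}\big|\le\exp\big(-v_j(1-\cos(\pi/J))\big),$$
where $|x^j|$ is the number of ones. So there is $v\ge1$, depending only on $\alpha$, such that $v_j\ge v/8$ makes $|x^j|\bmod2J$ uniform up to total variation $\alpha/4$.

Let $d(P,Q)\le r:=\alpha/(8Jv)$, and let $h$ be the first block with $v_h(P)\ge v$. We have $|P_i(1)-Q_i(1)|\le4rp_i(1-p_i)$. The joint laws of the blocks before $h$ under $P$ and $Q$ are therefore within total variation $4rJv=\alpha/2$. If there is no such $h$, this applies to all blocks and gives $|G(P)-G(Q)|\le\alpha/2$.

Otherwise $v_h(Q)\ge v/8$ as well. Condition on all blocks except $h$. The rule $g$ lies between the indicators
$$g\cdot\mathbf 1\{j(x)\ne h\}\qquad\text{and}\qquad g\cdot\mathbf 1\{j(x)\ne h\}+\mathbf 1\{j(x)=h\}.$$
Both depend on block $h$ only through $|x^h|\bmod2J$. If this residue were uniform, then $j(x)$ and the parity of $x^h$ would be independent and uniform, since $J$ is odd. The two indicators would then have means $\Gamma$ and $\Gamma+1/J$, where
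$$\Gamma=\frac1J\sum_{j<h}z_j+\frac{J-h}{2J}\in[0,1]$$
depends only on the blocks before $h$. Thus, under both $P$ and $Q$,
$$\mathbb E\Gamma-\alpha/4\le G\le\mathbb E\Gamma+1/J+\alpha/4.$$
Hence $|G(P)-G(Q)|\le\alpha+1/J\le2\alpha$, and Corollary 4.3 applies.

**Part II: One run.** Let $f(x)$ be the aggregator's probability of output 1 on the observed bits $x$. Constant mechanisms show that $|f-g|\le1/3$ pointwise. Put $b=\sqrt{\ln(20J)/(2n)}$, which is at most $1/4$ for large $K$.

For $a\in\{0,1\}$ and $0\le j\le J$, define a distribution $\mu_j^a$ by sampling the blocks in order. In each block $l\le j$, the bits are independent with bias $b$ toward the majority value that would make $z_l=a$. The remaining blocks are uniform.

Both $\mu_0^0$ and $\mu_0^1$ are uniform. By Hoeffding's inequality, under $\mu_J^a$ all $z_l$ equal $a$ with probability at least $0.95$. Therefore
$$\mathbb E_{\mu_J^1}f-\mathbb E_{\mu_J^0}f\ge1/4.$$

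The first $j-1$ blocks have the same law under $\mu_{j-1}^a$ and $\mu_j^a$. Conditioned on those blocks, both distributions are products, and their profiles are within distance $4b$. One adjacency step changes an output probability by at most $m\epsilon+\delta$. Applying Lemma 2.3 to all $2J$ transitions gives
$$\frac14\le2J\Big(\frac{8b}{\epsilon}+1\Big)(m\epsilon+\delta).$$
Since $b=O_\alpha(K^{-1/2})$, the claim follows. ∎

### D.2 Proof of Theorem 6.2(1)

For a distribution $p$ on one alphabet, let $W_p=\xi\mathbf e_S+(1-\xi)\mathbf e_{S'}$. Here $S,S'\sim p$ and $\xi$ is uniform on $[0,1]$, all independent.

**Lemma D.1.** *If $d(p,p')\le\epsilon$, then $W_p$ and $W_{p'}$ can be coupled so that $\|W_p-W_{p'}\|_\infty\le20\epsilon$ almost surely.*

*Proof.* We may assume $\epsilon\le1/20$ and restrict to the common support. The law of $W_p$ has an atom of mass $p_y^2$ at $\mathbf e_y$. It has density $2p_yp_z$ on each edge $\{(1-t)\mathbf e_y+t\mathbf e_z:0<t<1\}$.

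Cut the edges to partition each law into stars around the vertices. For $p$, cut at $t=1/2$. For $p'$, cut at
$$t_{yz}=\frac12+\frac12\Big(\frac{p_y}{p_y'}-\frac{p_z}{p_z'}\Big).$$
These cuts are consistent because $t_{yz}+t_{zy}=1$, and $|t_{yz}-\frac12|\le2\epsilon$. The star of $y$ has mass $p_y$ under the first law. Under the second it has mass
$$(p_y')^2+\sum_{z\ne y}\big(p_y'p_z'+p_yp_z'-p_zp_y'\big)=p_y.$$

On each arm of this star, match equal masses from the outer end inward until one arm is exhausted. The densities differ by a factor of at most $e^{2\epsilon}$, so matched points are within $2\epsilon+(e^{2\epsilon}-1)/2\le4\epsilon$. The unmatched parts of the two stars have equal mass and lie within $4\epsilon$ of $\mathbf e_y$. Match them arbitrarily. ∎

Let $B=2\ln(Kq/\eta)$. The aggregator draws $W_{P_i}$ independently for each $i$, using two runs. It sets $\tilde P_i(y)\propto\exp(BW_{P_i}(y))$ and samples from $\Phi(\tilde P)$.

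For adjacent datasets, Lemma D.1 couples the resulting profiles within distance $40B\epsilon$. Apply Lemma 2.3 to $\Phi$ and average over the coupling. This proves $((80B+1)m,\theta)$-privacy.

The mass of $\tilde P_i$ outside the two observed symbols is at most $qe^{-B/2}=\eta/K$. By symmetry, those symbols receive equal expected mass. So $\mathbb E\tilde P_i$ is within total variation $\eta/K$ of $P_i$. The output law $G$ of $g$ is multilinear, so $\mathbb EG(\tilde P)$ is within $\eta$ of $G(P)$. Finally, $\mathbb E\Phi(\tilde P)$ is within $\alpha$ of $\mathbb EG(\tilde P)$. ∎

### D.3 Proof of Theorem 6.2(2)

Let $n$ be a large power of two, and let $c^1,\dots,c^n\in\{0,1\}^n$ be Hadamard codewords, at pairwise distance $n/2$. The $K=n+n^2$ input bits consist of $x\in\{0,1\}^n$ and $n$ *flag* bits for each $i\in[n]$. Let $y_i$ be the average of the flags of $i$, and put
$$R(y)=\{i:y_i>1/2\},\qquad\chi(y)=\min\Big\{1,\big(10\min_i|y_i-\tfrac12|-1\big)_+\Big\}.$$
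If $|R(y)|\ge0.8n$ and $x$ agrees with some $c^z$ on $R(y)$, then $z$ is unique, and $g$ outputs it with probability $\chi(y)$. In all other cases $g$ outputs $\perp$.

**Part I: The output probabilities.** Let $G_z(P)$ be the probability of label $z$. With $\bar y=\mathbb Ey$, define
$$H_z(P)=\chi(\bar y)\,\mathbf 1\{|R(\bar y)|\ge0.8n\}\prod_{i\in R(\bar y)}P_i(c_i^z).$$
The function $\chi$ is 10-Lipschitz in $\ell_\infty$. Two vectors within $\ell_\infty$ distance $0.1$ have the same set $R$, unless $\chi$ vanishes at both. By Hoeffding's inequality, $\sum_z|G_z-H_z|=o(1)$ uniformly in $P$. Put $a=\alpha/3$. We need three properties.

1. *Each $H_z$ is 11-Lipschitz in $d$.* It suffices to treat $d=d(P,Q)\le0.1$. Then $\bar y$ moves by at most $d$, so $\chi$ moves by at most $10d$ and we may take $R$ to be fixed. Along $P^t$, the product $\Pi$ in $H_z$ satisfies
$$|\partial_t\Pi|\le2d\,\Pi\sum_{i\in R}\big(1-P_i^t(c_i^z)\big)\le2d\,\Pi\ln(1/\Pi)\le d.$$

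2. *The sets $\Omega_z=\{H_z>a\}$ are at pairwise distance at least $\frac12\ln n$.* Let $P\in\Omega_z$ and $Q\in\Omega_{z'}$. At least $0.1n$ coordinates lie in both sets $R$ and distinguish the two codewords. Over these coordinates, $P_i(c_i^{z'})+Q_i(c_i^z)$ sums to at most $2\ln(1/a)$. For large $n$, some $i$ therefore has $P_i(c_i^{z'})\le20\ln(1/a)/n$ and $Q_i(c_i^{z'})\ge1/2$.

3. *At any profile, all but the largest $H_z$ are at most $2^{-0.3n}$.* If $|R|\ge0.8n$, any two codewords differ on at least $0.3n$ coordinates of $R$. Hence $H_zH_{z'}\le4^{-0.3n}$.

**Part II: The profile aggregator.** With $\lambda=11/a$, define
$$\Phi_z(P)=\sup_Q\,(H_z(Q)-a)_+\,e^{-\lambda d(P,Q)},\qquad\Phi_\perp=1-\sum_z\Phi_z.$$
Clearly $\Phi_z\le1-a$, and Property 1 gives $|\Phi_z-H_z|\le a$. By Property 2, at each profile all but one $\Phi_z$ are at most $n^{-\lambda/4}\le n^{-2}$. So $\Phi_\perp\ge a/2$ for large $n$. With Property 3, the error is at most $2a+o(1)\le\alpha$.

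Over distance $\epsilon$, each $\Phi_z$ changes by a factor of at most $e^{\lambda\epsilon}$. Hence $\Phi_\perp$ changes additively by at most $\lambda\epsilon$, and so by a factor of at most $e^{2\lambda\epsilon/a}$. The aggregator is $(22/a^2)\epsilon$-DP.

**Part III: Two runs.** Let $F_z(P)$ be a two-run aggregator's probability of label $z$. Fix $z$, and draw the probabilities $v_i=P_i(c_i^z)$ independently, with $v_i=1$ with probability $0.9$ and $v_i=1/2$ otherwise. Give the flags of $i$ mean $3/4$ if $v_i=1$, and mean $1/4$ otherwise. Then $\mathbb EG_z=1-o(1)$, so $\mathbb EF_z\ge1/2$. Modify this random profile in three steps.

1. Make all flags uniform. This moves the profile by $\ln2$.
2. Replace the law of each $v_i$ by the law with values $0.98$ and $0.2$, taken with probabilities $25/26$ and $1/26$. Both laws have first moment $0.95$ and second moment $0.925$. The joint law of the two runs is unchanged, and so is $\mathbb EF_z$.
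3. Make all $v_i$ equal to $1/2$. This moves the profile by at most $\ln25$.

We have reached the uniform profile $P^\circ$, which does not depend on $z$. By Lemma 2.3 and $\epsilon\le1$,
$$F_z(P^\circ)\ge\tfrac12e^{-m(2\ln50+2)}\ge\tfrac12e^{-10m}.$$
Summing over $z$ gives $m\ge\frac1{10}\ln(n/2)$. ∎

### D.4 Proof of Lemma 6.3

In the construction of Appendix D.3, consider inputs with $\chi(y)=1$ and $|R(y)|\ge0.8n$. Let the rule be 1 if $x$ agrees with $c^1$ on $R(y)$, and 0 if it agrees with $c^2$ there. Let it be $*$ on all other inputs.

For large $n$, every pair in Definition 4.1 has $P\in\Omega_1$ and $Q\in\Omega_2$. By Property 2, $s\le4\ln(1/\alpha)/\ln n$, which tends to 0.

An aggregator with error $\alpha$ outputs 1 with average probability at least $1/2$ under the random profile of Part III for $z=1$. For $z=2$, this average is at most $2\alpha$. Follow the three steps from the first random profile to $P^\circ$, and then in reverse to the second. This gives $2\alpha\ge\frac12e^{-20m}$. ∎
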